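# Four Channels for Almost Every Order: The Feedback Rank of Welfare Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the consequence-space model of reinforcement learning from world feedback, a cone orders policies and linear channels measure their consequences. We ask how many channels a given dominance graph requires, when any consequence map and any cone that induce it may be used. We call this number its *feedback rank*. Almost every partial order on $N$ policies has feedback rank exactly four, although its Pareto representations need about $N/4$ objectives. Some orders of height three have feedback rank $\Theta(N)$. For almost every order and every even $k\ge4$, the best decision margin attainable with $k$ channels is $N^{-4/(k-2)}$ up to absolute constants. Finally, every order can be represented on all but an $\varepsilon$ fraction of pairs with a number of channels that depends only on $\varepsilon$. This number grows faster than any power of $1/\varepsilon$, and any upper bound on it yields a bound in the Ruzsa–Szemerédi problem.

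## 1 Introduction

A scalar reward cannot express that two policies are incomparable. A common remedy is to use several scores and order them coordinatewise, or by a cone built from comparisons [Li et al., 2026, Zhang et al., 2026]. Saravanan [2026] gives a theory of feedback for such orders. A policy $\pi$ has a consequence vector $c^\pi$, and

$$\pi\succeq\pi'\iff c^\pi-c^{\pi'}\in C$$

for a pointed polyhedral cone $C$. That theory determines which feedback operators identify the order and bounds their rank from below. It also shows how to recover the dominance graph of a finite family of policies.

Its rank bound belongs to a particular pair $(c,C)$. The same dominance graph arises from many such pairs, in spaces of different dimensions. How many channels does the graph itself require? If $C$ must be an orthant, the answer is the order dimension of Dushnik and Miller [1941]. This is $(1/4+o(1))N$ for almost every order on $N$ elements [Erdős et al., 1991]. General cones behave very differently.

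We prove four results. First, almost every order needs exactly four channels. Second, the worst case is linear in $N$, and it occurs already at height three. Third, we determine the best margin of a typical order for every even number of channels; a constant margin takes $\Theta(\log N)$ channels. Fourth, if an $\varepsilon$ fraction of comparisons may be wrong, then a number $K(\varepsilon)$ of channels suffices for all orders of all sizes, and $K(\varepsilon)$ is superpolynomial in $1/\varepsilon$.

The nearest literature concerns geometric containment orders. Fixed algebraic families with boundedly many degrees of freedom represent few orders [Alon and Scheinerman, 1988]. Balls of arbitrary dimension miss even some three-dimensional orders [Felsner et al., 1999]. Our cone may depend on the order. The closest precedent for this freedom is Naszódi and Taschuk [2010], who use two parabolas to shatter arbitrarily large sets by translates of one convex body in $\mathbb R^3$. Their construction gives feedback rank at most four at height two, and both of our constructions build on it. Our approximate lower bound adapts the partial binary blow-up and entropy argument of Fox and Zhao [2022]. Our approximate upper bound partitions a linear extension, as in the regularity lemma for posets of Hladký et al. [2015].

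Section 2 defines feedback rank. Section 3 treats exact representation, Section 4 margins, and Section 5 approximate representation. Proofs that are only sketched in the main text are given in full in the appendices.

## 2 Framework: dominance graphs, cones, and channels

Let $P$ be a partial order on $N\ge2$ elements. Its *height* is the largest size of a chain. A property holds for *almost every* order if the fraction of partial orders on $\{1,\dots,N\}$ that have it tends to one. The letters $\kappa,\kappa_0,\kappa_1$ denote positive absolute constants, and $h$ is binary entropy in bits.

**Definition 2.1 (Feedback rank).** A *cone preorder of dimension $k$* on $P$ is a relation $\{(a,b):c^a-c^b\in C\}$, where $c^a\in\mathbb R^k$ and $C\subset\mathbb R^k$ is a pointed polyhedral cone. The *feedback rank* $\operatorname{fr}(P)$ is the least dimension of a cone preorder equal to $\succeq$.

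To interpret this number, take the one-step MDP with action set $P$ and all randomized policies. A linear map $B$ assigns consequences to policies, and a pointed polyhedral cone $C$ orders them. Feedback on a pair has law $\mathcal N(A(c^\pi-c^{\pi'}),\Sigma)$. Following Saravanan [2026], the order is *exactly identifiable* if this law determines whether $\pi\succeq\pi'$. A *channel* is a row of $A$.

**Proposition 2.2 (Feedback rank counts channels).** *Consider all exactly identifiable systems $(B,C,A)$ that induce $P$ on the deterministic policies. The least number of channels among them is $\operatorname{fr}(P)$.*

*Proof.* The attainable consequence differences form a symmetric convex set, which therefore contains a neighborhood of $0$ in its span $V$. Suppose $v\in V$ and $Av=0$. For small $t>0$, the differences $0$ and $\pm tv$ are attainable and have the same feedback law. Hence $\pm tv\in C$, and pointedness gives $v=0$. So $A$ has at least $\dim V$ rows. Translating the consequences into $V$ and using $C\cap V$ shows that $\dim V\ge\operatorname{fr}(P)$. Conversely, given a cone preorder, let $B$ have columns $c^a$ and take $A=I_k$. □

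We build cones from families of rewards. The number of channels is then the dimension of the span of the family, however many members it has.

**Lemma 2.3 (Reward families).** *If $f_1,\dots,f_r:P\to\mathbb R$ span a space of dimension $k$, then $\{(a,b):f_j(a)\ge f_j(b)\text{ for all }j\}$ is a cone preorder of dimension $k$.*

*Proof.* Use a basis of the span as the coordinates of $c$, and write $f_j(a)=w_j^\top c^a$. The $w_j$ span $\mathbb R^k$, so $\{v:w_j^\top v\ge0\text{ for all }j\}$ is pointed. □

**Definition 2.4 (Margin).** Let $\gamma_k(P)$ be the supremum of those $\gamma>0$ for which there are points $c^a$ in the unit ball of $\mathbb R^k$ and unit vectors $w_1,\dots,w_r$ with

$$\min_j w_j^\top(c^a-c^b)\ \begin{cases}\ge\gamma&\text{if }a\succ b,\\ \le-\gamma&\text{if }a\not\succeq b.\end{cases}\tag{2.1}$$

Set $\gamma_k(P)=0$ if there is no such $\gamma$. By Lemma 2.3, $\gamma_k(P)>0$ implies $\operatorname{fr}(P)\le k$.

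## 3 Exact representation

### 3.1 Typical orders

Call $P$ *three-layered* if it splits into antichains $L_1,L_2,L_3$, possibly empty, with two properties: an element dominates only elements of lower layers, and every element of $L_3$ dominates every element of $L_1$. Relations between consecutive layers are arbitrary. Almost every order is three-layered [Kleitman and Rothschild, 1975; see also Brightwell et al., 1996].

**Proposition 3.1 (Three-layer construction).** *If $P$ is three-layered and $\ell\ge1$, then*

$$\gamma_{2\ell+2}(P)\ge\tfrac1{420}N^{-2/\ell},$$

*using at most $N^2$ vectors $w_j$. In particular, $\operatorname{fr}(P)\le4$.*

*Proof sketch.* Give each element $x$ a label $u_x\in\mathbb R^\ell$. For a pair $(a,b)$ in consecutive layers, we want a reward whose differences across these layers are roughly

$$|u_x-u_a|^2+|u_y-u_b|^2-\text{(a small constant)}.$$

Such a reward reverses $(a,b)$ and no other pair across these layers. Expanding the squares shows that all the required rewards fit in one space of dimension $2\ell+2$. Appendix A gives the coordinates. □

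The obstruction in dimension three is planarity, as it is for orthants and for disk containment [Schnyder, 1989, Scheinerman, 1991].

**Proposition 3.2 (A planar obstruction).** *Let $Q$ consist of the vertices and edges of $K_5$, with each edge dominating its two endpoints. Then $\operatorname{fr}(Q)\ge4$.*

*Proof.* Suppose $(c,C)$ represents $Q$ in $\mathbb R^3$. Draw each edge $e=uv$ as the polygonal path $c^u,c^e,c^v$. Every point $p$ of this path satisfies $c^e-p\in C$. It also satisfies $p-c^z\in C$ for some endpoint $z$ of $e$.

Project the drawing to the plane along a nonzero vector $d\in C$. Under any continuous map of $K_5$ to the plane, two vertex-disjoint edges have intersecting images (the van Kampen–Flores theorem; see Matoušek [2003]). So there are disjoint edges $e,e'$, with points $p,p'$ on their paths, such that $p-p'=td$ and $t\ge0$. For some endpoint $z$ of $e'$,

$$c^e-c^z=(c^e-p)+td+(p'-c^z)\in C.$$

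Thus $e$ dominates a vertex that is not one of its endpoints, a contradiction. □

**Theorem 3.3 (Four channels).** *Almost every partial order has feedback rank exactly four.*

*Proof.* Feedback rank cannot increase on passing to an induced suborder. It therefore suffices to show that the three-layered orders with no induced copy of $Q$ are a vanishing fraction of all orders. There are at least $2^{\lfloor N^2/4\rfloor}$ orders, as one sees from two layers of nearly equal size.

Fix one of the $3^N$ choices of layers. The orders with these layers correspond to subsets of the $|L_2|(N-|L_2|)$ pairs in consecutive layers. If $|L_2|\notin[N/4,3N/4]$, there are at most $2^{3N^2/16}$ of them.

Otherwise, two consecutive layers each have at least $N/8$ elements. Split the lower one into groups of five and the upper one into groups of ten, discarding remainders. For a uniformly random subset of pairs, each of the $\Omega(N^2)$ pairs of groups induces $Q$ independently, with probability at least $2^{-50}$. In total, at most $3^N2^{N^2/4-\Omega(N^2)}$ three-layered orders avoid $Q$. □

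### 3.2 The hardest orders

Proposition 3.1 covers every order of height two. At height three, its conclusion can fail badly when just a matching is missing between the top and bottom layers.

**Theorem 3.4 (Linear worst case).** *For large $N$,*

$$N/96-2\le\max_{|P|=N}\operatorname{fr}(P)\le N/2.$$

*The lower bound holds among orders of height three.*

*Proof.* The upper bound holds already for orthants [Hiraguchi, 1951].

Let $n=\lfloor N/3\rfloor$. Alon et al. [1985] show that, for large $n$, there is a matrix $\sigma\in\{+,-\}^{n\times n}$ such that every real matrix with these signs has rank at least $n/32$. Order elements $a_i,z_j,b_i$ by

$$a_i\succ z_j\ \text{ if }\sigma_{ij}=-,\qquad z_j\succ b_i\ \text{ if }\sigma_{ij}=+,\qquad a_i\succ b_{i'}\ \text{ if }i\ne i'.$$

This is transitive, because $a_i\succ z_j\succ b_{i'}$ forces $i\ne i'$. Add isolated elements to reach size $N$.

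Take a representation in $\mathbb R^k$. Since $a_i\not\succeq b_i$, there are a vector $w_i$, nonnegative on $C$, and a number $\theta_i$ with $w_i^\top c^{a_i}<\theta_i<w_i^\top c^{b_i}$. The matrix $(w_i^\top c^{z_j}-\theta_i)_{ij}$ has signs $\sigma$ and rank at most $k+1$. Hence $k\ge n/32-1$. □

## 4 The trade-off between channels and margin

The margin enters the sample size directly. Given (2.1), take $A=\Sigma=I_k$ and test every inequality on the sample mean. The union bound of Saravanan [2026, Corollary 4.4] shows that

$$n\ge2\gamma^{-2}\log\frac{rN(N-1)}{\delta}\tag{4.1}$$

samples per pair give all labels correctly with probability at least $1-\delta$. We now find the best margin that $k$ channels allow.

**Theorem 4.1 (Optimal margin).** *Almost every order $P$ satisfies, simultaneously for all $k\ge4$,*

$$\tfrac1{420}\,N^{-2/\lfloor(k-2)/2\rfloor}\ \le\ \gamma_k(P)\ \le\ \kappa_1N^{-4/(k-2)}.$$

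*For even $k$, the two bounds agree up to an absolute constant.*

*Proof sketch.* The lower bound is Proposition 3.1. For the upper bound, a cone can be approximated to accuracy $\gamma$ using $(\kappa_0/\gamma)^{(k-2)/2}$ of its generators. An order with margin $\gamma$ is therefore determined by rounded consequence vectors and that many of its relations. If this number is much smaller than $N^2$, there are too few descriptions to cover a typical order. The details are in Appendix B. □

*Remark 4.2 (Samples per comparison).* For even $k$, the bound (4.1) becomes $O(N^{8/(k-2)}\log(N/\delta))$ for a typical order. A margin bounded below by a constant requires $\Omega(\log N)$ channels, and $2\lceil\log_2N\rceil+2$ channels achieve one.

## 5 Approximate representation of every order

Let $K(\varepsilon)$ be the least $k$ with the following property: every finite order $P$ differs from some cone preorder of dimension at most $k$ on at most $\varepsilon|P|^2$ ordered pairs. Define $K_3(\varepsilon)$ in the same way for orders of height at most three. Theorem 3.4 shows that both are infinite at $\varepsilon=0$. Write $\operatorname{tow}(t)$ for a tower of twos of height $\lceil t\rceil$.

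**Theorem 5.1 (Boundedly many channels).** *For $0<\varepsilon<1/2$,*

$$K(\varepsilon)\le\operatorname{tow}(\kappa\varepsilon^{-3}),\qquad K_3(\varepsilon)\le\operatorname{tow}(\kappa\log(1/\varepsilon)).$$

*Proof sketch.* We partition the policies into boundedly many cells and discard a few relations. Afterwards, nearly every incomparable pair lies in two cells that no remaining path of length at least two connects. The quadratic reward of Proposition 3.1 then reverses that pair. All other policies receive a very high or very low reward, in a pattern that depends only on the two cells. These rewards span a space of bounded dimension. Appendix C gives the full argument. □

*Remark 5.2 (Many facets are unavoidable).* Families of $r$ rewards define at most $N^{rN}$ preorders. Each is within $N^2/100$ pairs of at most $2^{h(0.01)N^2}\le2^{0.09N^2}$ relations. So almost every order needs more than $N/(10\log_2N)$ defining inequalities, even at error $1/100$. In particular, Theorem 5.1 has no analogue for Pareto cones.

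The guarantee extends to nonuniform distributions over policies.

**Lemma 5.3 (Weighted policies).** *Let $\mu$ be a probability distribution on $P$ with positive rational weights. Some cone preorder of dimension at most $K(\varepsilon)$ has $\mu\otimes\mu$-error at most $\varepsilon$. At height at most three, dimension $K_3(\varepsilon)$ suffices.*

*Proof.* Replace each $a$ by mutually incomparable copies, in number proportional to $\mu(a)$. This preserves height. Approximate the enlarged order, and keep one uniformly random copy of each element, independently. Diagonal pairs are always correct, so the expected weighted error is at most $\varepsilon$. □

No polynomial can replace the towers in Theorem 5.1.

**Theorem 5.4 (Superpolynomial lower bound).** *Let $G$ be a tripartite graph with parts of size $m$, in which every edge lies in exactly one triangle. If $G$ has $T\ge90\varepsilon m^2$ triangles, then*

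$$K_3(\varepsilon)\ge\frac{T}{10m}.$$

*Consequently, as $\varepsilon\to0$,*

$$K(\varepsilon)\ge K_3(\varepsilon)\ge\exp\big(\Omega(\log^2(1/\varepsilon))\big).$$

*Proof.* **The order.** Call the parts $X,Z,Y$. For $v\in Z$, let $\mathcal T_v$ be the set of triangles through $v$, and put $s_v=|\mathcal T_v|$. The elements of $P$ are those of $X\cup Y$, together with all pairs $(v,\xi)$ with $v\in Z$ and $\xi\in\{+,-\}^{\mathcal T_v}$. For each triangle $t=(x,v,y)$, set

$$x\succ(v,\xi)\ \text{ if }\xi_t=-,\qquad (v,\xi)\succ y\ \text{ if }\xi_t=+.$$

For $x\in X$ and $y\in Y$, set $x\succ y$ exactly when $xy$ is not an edge of $G$.

If $x\succ(v,\xi)\succ y$, the edges $xv$ and $vy$ belong to different triangles. Uniqueness of triangles then prevents $xy$ from being an edge. So the relation is transitive.

Give each element of $X\cup Y$ mass $1/(3m)$, and each $(v,\xi)$ mass $2^{-s_v}/(3m)$. By Lemma 5.3, some $(c,C)$ of dimension $k\le K_3(\varepsilon)$ has error at most $\varepsilon$.

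**Guessing the signs.** Fix a triangle $t=(x,v,y)$. If $c^x-c^y\notin C$, choose $w_t$, nonnegative on $C$, and a generic $\theta_t$ with $w_t^\top c^x<\theta_t<w_t^\top c^y$. Define the guess

$$\hat\xi_t=\operatorname{sign}\big(w_t^\top c^{(v,\xi)}-\theta_t\big).$$

If this guess is wrong, the cone preorder has lost the relation $x\succ(v,\xi)$ or the relation $(v,\xi)\succ y$, according to the value of $\xi_t$. If instead $c^x-c^y\in C$, set $\hat\xi_t=+$. In that case the pair $(x,y)$ is itself an error.

Let $e_t$ be the probability that $\hat\xi_t\ne\xi_t$ for uniform $\xi$. In both cases, the pairs lying over the edges of $t$ carry error at least $e_t/(9m^2)$. The triangles are edge-disjoint, so

$$\sum_te_t\le9m^2\varepsilon\le T/10.$$

**Entropy.** For fixed $v$, the vector $\hat\xi$ is determined by a cell of an arrangement of at most $s_v$ hyperplanes in $\mathbb R^k$. It therefore takes at most $\sum_{i\le k}\binom{s_v}{i}\le4^k(5/4)^{s_v}$ values. Since $\hat\xi$ and the error indicators determine $\xi$, subadditivity of entropy gives

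$$s_v\le2k+s_v\log_2(5/4)+\sum_{t\in\mathcal T_v}h(e_t).$$

Sum over $v$ and use concavity of $h$. As $\log_2(5/4)+h(0.1)<0.8$, we obtain $T\le2km+0.8T$. This is the first claim.

**The graph.** We use the construction of Ruzsa and Szemerédi [1978]. For odd $m$, Behrend [1946] gives a set $S\subseteq\{1,\dots,(m-1)/2\}$ with no nontrivial three-term progression and $|S|\ge me^{-O(\sqrt{\log m})}$. On three copies of $\mathbb Z_m$, take the union of the triangles $(v-s,v,v+s)$, for $v\in\mathbb Z_m$ and $s\in S$.

Each edge determines $(v,s)$. Any triangle in the union yields $s_1+s_2=2s_3$ with $s_1,s_2,s_3\in S$, so it is one of those listed. Thus $T=m|S|$. We may take $\log m=\Omega(\log^2(1/\varepsilon))$ while keeping $|S|\ge90\varepsilon m$. Then $K_3(\varepsilon)\ge9\varepsilon m$. □

*Remark 5.5 (What a better upper bound would imply).* By Theorem 5.4, every such graph with at least $90\varepsilon m^2$ triangles has $m\le K_3(\varepsilon)/(9\varepsilon)$. Finiteness of $K_3$ thus implies the Ruzsa–Szemerédi theorem, and with it Roth's theorem. An upper bound of tower height $o(\log(1/\varepsilon))$ would improve the bound of Fox [2011] for the Ruzsa–Szemerédi problem.

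## 6 Discussion and scope

Feedback rank measures what a cone model can express. The consequence map and the cone are chosen for the order, and the cone may store $\Theta(N^2)$ bits. Thus an assumption of few consequences, with the cone unrestricted, excludes very few dominance graphs. A restriction on facets or on margin is needed as well. If the consequence map is fixed in advance, the proof of Proposition 2.2 shows that every attainable direction must be observed.

Two quantitative questions remain open. For odd $k$, the exponents in Theorem 4.1 differ. We have also not determined the growth of $K(\varepsilon)$. At height three, our bounds leave the same gap as the bounds of Behrend and Fox for the Ruzsa–Szemerédi problem. For unrestricted height, our tower is taller.

## A Proof of the three-layer construction

*Proof of Proposition 3.1.* Put $\rho=N^{-1/\ell}$. The balls of radius $\rho$ around a maximal $\rho$-separated subset of the unit ball of $\mathbb R^\ell$ cover that ball. Such a subset therefore has at least $N$ points. Choose distinct labels $u_x$ from it, and define points of $\mathbb R\times\mathbb R\times\mathbb R^\ell\times\mathbb R^\ell$ by

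$$c^x=\begin{cases}(-|u_x|^2,\ -20,\ 0,\ u_x),&x\in L_1,\\ (|u_x|^2,\ -|u_x|^2,\ u_x,\ 0),&x\in L_2,\\ (20,\ |u_x|^2,\ 0,\ u_x),&x\in L_3.\end{cases}$$

Then $|c^x|\le21$. For each pair $a\not\succeq b$, we find $w$ with $|w|\le5$ such that $f(x)=w^\top c^x$ satisfies

$$f(a)-f(b)\le-\rho^2/4,\qquad f(x)-f(y)\ge\rho^2/4\quad\text{whenever }x\succ y.\tag{A.1}$$

Dividing the points by $21$ and normalizing each $w$ then proves the proposition.

**Case 1: the layer of $a$ is no higher than that of $b$.** Let $e=(u_b-u_a)/|u_b-u_a|$ and $w=(1,1,3e,3e)$. On $L_i$,

$$f(x)=(i-2)(20+|u_x|^2)+3e^\top u_x.$$

Moving to a higher layer increases $f$ by at least $14$. If $a$ and $b$ share a layer, then

$$f(b)-f(a)\ge3|u_b-u_a|-\big||u_b|^2-|u_a|^2\big|\ge|u_b-u_a|\ge\rho.$$

This gives (A.1).

**Case 2: $a\in L_2$ and $b\in L_1$.** Set

$$\lambda=\frac{|u_a|^2+|u_b|^2-\rho^2/4}{20+|u_a|^2},\qquad w=\big(1,\ \lambda,\ -2(1-\lambda)u_a,\ 2u_b\big).$$

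Then $|\lambda|\le1/10$ and $|w|\le5$. For $x\in L_2$ and $y\in L_1$, expansion gives

$$f(x)-f(y)=(1-\lambda)|u_x-u_a|^2+|u_y-u_b|^2-\rho^2/4.$$

This equals $-\rho^2/4$ at $(a,b)$, and is at least $0.65\rho^2$ at every other such pair. Also, $f\ge17$ on $L_3$ and $f\le4$ on $L_1\cup L_2$. So (A.1) holds.

**Case 3: $a\in L_3$ and $b\in L_2$.** Reversing the order exchanges $L_1$ and $L_3$. It replaces $c^x$ by $Jc^x$, where $J(c_1,c_2,c_3,c_4)=(-c_2,-c_1,c_3,c_4)$ is symmetric and orthogonal. Apply Case 2 to $(b,a)$ in the reversed order to get $w^*$, and take $w=-Jw^*$.

No other case occurs, because every element of $L_3$ dominates every element of $L_1$. □

## B Proof of the margin theorem

### B.1 Approximating a cone by few generators

We need a conic form of the approximation theorem of Bronshtein and Ivanov [1975]. We repeat their argument to obtain a constant that does not depend on the dimension.

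**Lemma B.1 (Few generators).** *Let $k\ge4$ and $0<\gamma\le2$. Let $D$ be a finite subset of the ball of radius $2$ in $\mathbb R^k$. There is $D_0\subseteq D$ with $|D_0|\le(\kappa_0/\gamma)^{(k-2)/2}$ such that every point of $D$ is within $\gamma/2$ of $\operatorname{cone}(D_0)$.*

*Proof.* Assume $0\notin D$. Take a $1/2$-net of the unit sphere with at most $5^k$ points, and assign each $d\in D$ to a net point $e$ within $1/2$ of $d/|d|$. Then $e^\top d\ge\frac78|d|$. Hence $\hat d=d/(e^\top d)$ lies in the hyperplane $e+e^\perp$, within distance $1$ of $e$.

Fix $e$ and identify this hyperplane with $\mathbb R^{k-1}$, with origin $e$. Let $W$ be the convex hull of the assigned points $\hat d$. Since $0<e^\top d\le2$, it suffices to approximate $W$ within $\gamma/4$.

Let $\theta=\sqrt\gamma$, and take a maximal $\theta$-separated subset $\mathcal N$ of the sphere of radius $2$ in $\mathbb R^{k-1}$. Comparing volumes in a shell of width $\theta$ gives

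$$|\mathcal N|\le2k(1+4/\theta)^{k-2}\le2k(6/\theta)^{k-2}.$$

Let $W'$ be the convex hull of the nearest-point projections of $\mathcal N$ onto $W$.

For a unit vector $w$, let $x$ maximize $w^\top x$ on $W$. Choose $\tau\ge1$ so that $y=x+\tau w$ has norm $2$. Take $y'\in\mathcal N$ within $\theta$ of $y$, and let $x'$ be its projection. Since $(y'-x')^\top(x-x')\le0$,

$$\tau w^\top(x-x')\le\big((y-x)-(y'-x')\big)^\top(x-x')\le\theta|x-x'|-|x-x'|^2\le\gamma/4.$$

So the support functions of $W$ and $W'$ differ by at most $\gamma/4$. Their Hausdorff distance obeys the same bound.

By Carathéodory's theorem, each projected point is a convex combination of at most $k$ points $\hat d$. Put the corresponding vectors $d$ in $D_0$. Over all $e$, this uses at most

$$5^k\cdot2k^2(6/\sqrt\gamma)^{k-2}\le(\kappa_0/\gamma)^{(k-2)/2}$$

vectors. □

### B.2 Counting orders with a large margin

*Proof of Theorem 4.1.* The lower bound follows from Proposition 3.1, because $\gamma_k$ is nondecreasing in $k$.

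For the upper bound, let $\kappa_1=\max\{18,100\kappa_0\}$ and $\gamma=\kappa_1N^{-4/(k-2)}$. No margin exceeds $2$, so we may assume $\gamma\le2$. This leaves $O(\log N)$ values of $k$. For each of them, fix a $\gamma/8$-net inside the unit ball, of size at most $(18/\gamma)^k\le N^8$.

Suppose $P$ satisfies (2.1), and let $C=\{v:w_j^\top v\ge0\text{ for all }j\}$. Round each $c^a$ to the net, and let $d_{ab}$ be the difference of the rounded points. If $a\succ b$, then $d_{ab}\in C$. If $a\not\succeq b$, then $d_{ab}$ is at distance at least $3\gamma/4$ from $C$.

Apply Lemma B.1 to $\{d_{ab}:a\succ b\}$. It gives a set $D_0\subset C$ of size at most $N^2/100$ such that, for $a\ne b$,

$$a\succ b\iff\operatorname{dist}\big(d_{ab},\operatorname{cone}(D_0)\big)\le\gamma/2.$$

Thus $P$ is determined by the rounded points and at most $N^2/100$ ordered pairs. For large $N$, the number of such descriptions is at most $N^{8N}2^{h(0.01)N^2}\le2^{N^2/10}$. Summed over $k$, this is negligible compared with $2^{\lfloor N^2/4\rfloor}$. □

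## C Proof of the approximation theorem

### C.1 From a partition to a cone

Fix a *stage* function $\beta:P\to\mathbb Z$, and a partition of $P$ into $m$ cells on each of which $\beta$ is constant. Let $R$ be a set of pairs $(x,y)$ with $x\succ y$ and $\beta(x)>\beta(y)$. We view $R$ as a directed graph. Call a pair of cells $(X,Y)$ *clear* if $\beta(X)>\beta(Y)$ and no $R$-path with two or more edges leads from $X$ to $Y$.

**Lemma C.1 (Clear pairs can be represented exactly).** *There is a cone preorder of dimension at most $m^2+3m$ that contains $R$ and excludes every pair $a\not\succeq b$ for which either $\beta(a)\le\beta(b)$ or the cells of $a$ and $b$ form a clear pair.*

*Proof.* Fix a bijection $u:P\to\{1,\dots,N\}$. The two rewards $N\beta\pm u$ respect $R$. Together they exclude every pair $a\ne b$ with $\beta(a)\le\beta(b)$.

Let $(X,Y)$ be clear, and let $S$ be the set of elements from which a nonempty $R$-path reaches $Y$. Call $z\notin X\cup Y$ *high* if $z\in S$ or $\beta(z)\ge\beta(X)$, and *low* otherwise. Let $g_{XY}$ equal $1$ on high elements, $-1$ on low elements, and $0$ on $X\cup Y$. For $a\in X$ and $b\in Y$ with $a\not\succeq b$, define

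$$f=N^2g_{XY}+\mathbf 1_X\,(u-u(a))^2+\mathbf 1_Y\big(\tfrac12-(u-u(b))^2\big).$$

Then $|f|\le N^2$ and $f(a)<f(b)$. We check that $f(z)\ge f(z')$ for every $(z,z')\in R$.

- If $z'$ is low, then $f(z')=-N^2$.
- If $\beta(z')\ge\beta(X)$, then $\beta(z)>\beta(X)$, so $z$ is high.
- If $z'\in S$, then $z\in S$. The stages give $z\notin Y$, and clearness gives $z\notin X$. So $z$ is high.
- If $z'\in Y$, then $z\in S$, so $z$ is high or belongs to $X$. In the latter case $(z,z')\ne(a,b)$, and
$$f(z)-f(z')=(u(z)-u(a))^2+(u(z')-u(b))^2-\tfrac12>0.$$

These cases are exhaustive. All the rewards lie in the span of the functions $g_{XY}$ and the functions $\mathbf 1_X,\ u\mathbf 1_X,\ u^2\mathbf 1_X$, taken over all cells. Apply Lemma 2.3. □

### C.2 Finding the partition

Let $I=\{(a,b):a\not\succeq b\}$ and $0<\eta<1$. Call a pair of cells $(X,Y)$ *hollow* if there are $X'\subseteq X$ and $Y'\subseteq Y$ with

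$$|X'|\ge\eta|X|,\qquad|Y'|\ge\eta|Y|,\qquad(X'\times Y')\cap I=\varnothing.$$

The next lemma is a standard regularity argument, using the entropy potential of Fox [2011].

**Lemma C.2 (Hollow pairs contain little of $I$).** *Every partition has a refinement in which at most $\eta N^2$ members of $I$ lie in hollow pairs. It is reached in at most $\eta^{-3}$ steps, each taking $m$ cells to at most $m4^m$.*

*Proof.* Let $d_{XY}$ be the density of $I$ in $X\times Y$, and set

$$\Phi=N^{-2}\sum_{X,Y}|X||Y|\,d_{XY}\ln d_{XY}\in[-1/e,0].$$

If the conclusion fails, choose $X',Y'$ for each hollow pair and refine by all these sets. Each cell is cut by at most $2m$ sets. By Jensen's inequality, no pair's contribution to $\Phi$ decreases.

Within a hollow pair, $I$ is confined to new rectangles of total area at most $(1-\eta^2)|X||Y|$. Jensen's inequality on those rectangles shows that its contribution increases by at least

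$$\frac{|I\cap(X\times Y)|}{N^2}\ln\frac1{1-\eta^2}\ \ge\ \eta^2\,\frac{|I\cap(X\times Y)|}{N^2}.$$

Hence each step increases $\Phi$ by more than $\eta^3$. □

### C.3 Full proof of Theorem 5.1

**Arbitrary height.** Put $\eta=\varepsilon/4$. If $N\le1/\eta$, the $N$ rewards $\mathbf 1\{\,\cdot\succeq b\}$ represent $P$ exactly. Otherwise, cut a linear extension into at most $2/\eta+1$ consecutive stages, each of size at most $\eta N$. Number them from the bottom up. Refine this partition by Lemma C.2, obtaining $m\le\operatorname{tow}(O(\eta^{-3}))$ cells.

Let $R$ consist of the relations $x\succ y$ that meet three conditions:

1. The elements $x$ and $y$ lie in different stages.
2. The element $x$ dominates at least an $\eta$ fraction of the cell of $y$.
3. The element $y$ is dominated by at least an $\eta$ fraction of the cell of $x$.

Each condition discards at most $\eta N^2$ relations.

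Suppose $x,z_1,\dots,z_j,y$ is an $R$-path from a cell $X$ to a cell $Y$, with $j\ge1$. The sets

$$X'=\{x'\in X:x'\succ z_1\},\qquad Y'=\{y'\in Y:z_j\succ y'\}$$

have relative size at least $\eta$. By transitivity, every member of $X'$ dominates every member of $Y'$, so $(X,Y)$ is hollow. Therefore every non-hollow pair with $\beta(X)>\beta(Y)$ is clear.

The preorder of Lemma C.1 can thus err only on discarded relations and on members of $I$ in hollow pairs. There are at most $4\eta N^2=\varepsilon N^2$ of these. Its dimension is at most $m^2+3m$.

**Height three.** We use the following theorem. Every triangle-free graph on $N$ vertices maps to a triangle-free graph on at most

$$M(\varepsilon)\le\operatorname{tow}(O(\log(1/\varepsilon)))$$

vertices, so that all but $\varepsilon N^2$ edges are sent to edges. This combines Hoppen et al. [2020] with Fox [2011]; see Fox and Zhao [2022, Theorem 1.6 and (1.1)].

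Let $\beta(x)\in\{1,2,3\}$ be the largest size of a chain with top element $x$. Form a graph whose edges are the comparable pairs in consecutive stages and the incomparable pairs between stages $3$ and $1$. Transitivity makes it triangle-free. Let $\phi$ be the map given by the theorem, and call an edge *lost* if $\phi$ does not send it to an edge.

Take the nonempty fibers of $(\beta,\phi)$ as cells. Let $R$ contain all strict relations except those that are lost edges. Every pair of cells with $\beta(X)=\beta(Y)+1$ is clear. If an incomparable pair between stages $3$ and $1$ is not lost, then its cells also form a clear pair: an $R$-path of length two between them would complete a triangle in the target graph.

The preorder of Lemma C.1 therefore errs only on lost edges, and on at most one ordered pair for each. Since $m\le3M(\varepsilon)$, we obtain $K_3(\varepsilon)\le18M(\varepsilon)^2$. □
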